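\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SEP}{\mathrm{SEP}}

\begin{document}

\title{Monotonicity of quantum relative entropy and recovery of the discarded system from a measurement}
\author{Claude}
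\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If strong subadditivity is saturated, $I(R;A|B)=0$, then the state of $RA$ is separable: system $A$ can be prepared from the outcome of a measurement on $B$ that causes no disturbance. This statement is known not to be stable in trace distance uniformly in the dimension. We show that the dimension can be replaced by the other conditional mutual information. For finite-dimensional states with $I(R;A|B)\leq\varepsilon$ and $I(R;B|A)\leq K$, where $0<\varepsilon\leq K$, the statement holds up to a squared Bures error of
\[
C\min\left\{1,\frac{K}{\log(eK/\varepsilon)}\right\},
\]
with $C$ a universal constant. This order is optimal for all such $\varepsilon$ and $K$.

The result follows from a remainder term for the monotonicity of relative entropy that involves the losses under both a channel and its complement. The remainder term allows a quantum reference system of any finite dimension, and its recovery instrument does not depend on the state to be recovered. Two consequences are a dimension-free no-local-broadcasting theorem for broadcasts that nearly preserve mutual information, and a de Finetti theorem in Bures distance with a conditional mutual information in place of the dimension.
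\end{abstract}

\section{Introduction}

Let $\rho$ be a density operator and $\sigma$ a positive semi-definite operator whose support contains that of $\rho$.\footnote{All Hilbert spaces are finite dimensional and logarithms are natural. The letter $C$ denotes a universal constant, whose value may change from line to line. Identity operators and identity channels on the reference system $R$ are often suppressed.} Their relative entropy $D(\rho\Vert\sigma)\equiv\Tr\{\rho[\log\rho-\log\sigma]\}$ cannot be increased by a quantum channel $\cN$ \cite{L75}:
\begin{equation}
D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))\geq0. \label{eq:mono}
\end{equation}
The best known instance is the strong subadditivity of entropy \cite{LR73},
\begin{equation}
I(R;A|B)_{\rho}\equiv D(\rho_{RAB}\Vert I_R\otimes\rho_{AB})-D(\rho_{RB}\Vert I_R\otimes\rho_B)\geq0. \label{eq:ssa}
\end{equation}
Equality has two consequences. The first concerns the system that is kept. Equality in \eqref{eq:mono} implies that $\rho$ is restored from $\cN(\rho)$ by the Petz map \cite{P86}
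\begin{equation}
\cR^P_{\sigma,\cN}(\cdot)\equiv\sigma^{1/2}\cN^\dag\big[\cN(\sigma)^{-1/2}(\cdot)\cN(\sigma)^{-1/2}\big]\sigma^{1/2}.
\end{equation}
The second concerns the system that is discarded, which can hold only classical information \cite{KI02,HJPW04}. If $I(R;A|B)_\rho=0$, then there is a measurement on $B$ that leaves the state unchanged and whose outcome $y$ gives a decomposition
\begin{equation}
\rho_{RA}=\sum_y p(y)\,\rho_R^y\otimes\tau_A^y. \label{eq:hjpw}
\end{equation}

The first consequence is stable. Fawzi and Renner bounded $I(R;A|B)$ from below by the error of a recovery map \cite{FR15}, and Berta, Lemm, and Wilde extended their bound to \eqref{eq:mono}, obtaining \cite{BLW15}
\begin{equation}
D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))\geq-\log F\big(\rho,\cR(\cN(\rho))\big)\geq d^2\big(\rho,\cR(\cN(\rho))\big) \label{eq:blw}
\end{equation}
for a rotated Petz map $\cR$. Here $F(\rho,\tau)\equiv\Vert\sqrt\rho\sqrt\tau\Vert_1^2$ is the fidelity and $d^2\equiv2(1-\sqrt F)$ is the squared Bures distance. Later work made $\cR$ explicit and independent of $\rho$ \cite{W15,JRSWW18,SBT17}.

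The second consequence is not stable in the same sense. Approximate Markov chains need not be close to exact ones \cite{ILW08,CSW12}. Moreover, antisymmetric states of large dimension have arbitrarily small $I(R;A|B)$ while $\rho_{RA}$ stays far from the set $\SEP$ of separable states \cite{CSW12}. Accordingly, the known lower bounds on $I(R;A|B)$ in terms of the distance to $\SEP$ either restrict the measurements that define the distance \cite{BCY11,BT24} or carry a dimension factor \cite{BCY11,LW18}. A dimension-free bound in trace norm was recently obtained for the conditional entanglement of mutual information \cite{CEMI}. Its hypothesis is that $I(RR';AB)-I(R';B)$ is small for some extension. This quantity is a sum of three conditional mutual informations, and for trivial $R'$ it is all of $I(R;AB)$.

Our first contribution is a dimension-free remainder term for \eqref{eq:mono} that captures both consequences. Let $\cN$ map $S$ to $B$, let $\cN^c$ be a complementary channel with output $A$, and let $\sigma_S$ be a positive definite density operator. For a state $\rho_{RS}$, write
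\begin{equation}
\Delta_{\cN}\equiv D(\rho_{RS}\Vert I_R\otimes\sigma_S)-D(\cN(\rho_{RS})\Vert I_R\otimes\cN(\sigma_S)). \label{eq:loss}
\end{equation}
For each $L\geq2$ we construct a quantum instrument on $B$ that does not depend on $R$ or $\rho$. Its quantum output recovers $\rho_{RS}$ with squared Bures error at most $CL\Delta_{\cN}$. Preparing $A$ from its classical outcome gives a measure-and-prepare channel $\cE$ with
\begin{equation}
L\,\Delta_{\cN}+\frac{\Delta_{\cN^c}}{\log L}\;\geq\;\frac1C\,d^2\big(\cN^c(\rho_{RS}),\,\cE(\cN(\rho_{RS}))\big). \label{eq:main}
\end{equation}
The loss under the complementary channel need not be small, since it can be offset by taking $L$ large. The result is Theorem~\ref{thm:main} for the partial trace and Corollary~\ref{cor:channel} for general channels.

The choice $L=2$ shows that if two observers each retain almost all of the mutual information with $R$, then the state is almost fixed by a measure-and-prepare channel (Corollary~\ref{cor:broadcast}). This is a dimension-free stable form of the no-local-broadcasting theorem \cite{PHH08,LS10}. The same conclusion was drawn in \cite{SW15} from the stronger hypothesis that a \emph{measurement} retains the mutual information. Other quantitative limits on broadcasting appear in \cite{P16,LW17}.

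Our second contribution is to determine, up to a constant factor, how stable \eqref{eq:hjpw} is. Theorem~\ref{thm:ssa} shows that for all $0<\varepsilon\leq K$,
\begin{equation}
\sup\Big\{d^2(\rho_{RA},\SEP):\ I(R;A|B)_\rho\leq\varepsilon,\ I(R;B|A)_\rho\leq K\Big\}
=\Theta\left(\min\left\{1,\frac{K}{\log(eK/\varepsilon)}\right\}\right), \label{eq:modulus}
\end{equation}
where the supremum runs over all finite dimensions. Thus an approximate Markov chain can have ends at a constant distance from separable only if $I(R;B|A)$ is at least of order $\log(1/\varepsilon)$. The antisymmetric states attain this order. We also obtain a de Finetti theorem in Bures distance, and hence in trace distance, in which the usual dimension dependence \cite{CKMR07,JWX26} is replaced by a conditional mutual information (Corollary~\ref{cor:definetti}).

We do not compute the constant $C$, and the instrument is not explicit. In a fixed dimension, the bounds of \cite{BCY11,LW18} decay faster than \eqref{eq:modulus} as $\varepsilon\to0$. We also do not claim that $\rho_{RAB}$ is close to an exact Markov chain.

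The proof applies channels to the square root of $\rho$, which turns the reference system into a harmless index. It borrows three ideas. Iterating a recovery map to produce many copies of the discarded system is due to Li and Winter \cite{LW18}. Rounding through a product vector of largest overlap is the argmax method of Jeronimo, Wu, and Xu \cite{JWX26}. Relating the entropy loss to an analytic family of vectors follows \cite{W15,JRSWW18,FHSW22}.

Section~\ref{sec:hs} proves a de Finetti theorem on Hilbert--Schmidt space, and the later sections deduce the results above from it. The published results that we use are stated in Appendix~\ref{app}.

\section{Extendible channels on Hilbert--Schmidt space}\label{sec:hs}

We write $\langle\xi,\zeta\rangle\equiv\Tr\{\xi^\dag\zeta\}$ and $\Vert\cdot\Vert$ for the Hilbert--Schmidt inner product and norm. Let $\omega$ be a positive definite density operator and $\cF$ a channel. We restrict the output space to the support of $\omega'\equiv\cF(\omega)$ and define
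\begin{equation}
\widehat{\cF}(\xi)\equiv\omega'^{-1/4}\,\cF(\omega^{1/4}\xi\omega^{1/4})\,\omega'^{-1/4}.
\end{equation}
This assignment respects composition. The adjoint of $T=\widehat\cF$ is given by
\begin{equation}
T^*(\omega'^{1/4}a\,\omega'^{1/4})=\omega^{1/4}\cF^\dag(a)\omega^{1/4},
\end{equation}
and it is the operator assigned in the same way to the Petz map $\cR^P_{\omega,\cF}$ and the state $\omega'$.

Define positive operators on Hilbert--Schmidt space by $G\xi\equiv\omega^{1/2}\xi\omega^{-1/2}$ and $J\equiv(G+G^{-1})/2\geq1$. Define $G'$ and $J'$ in the same way from $\omega'$. For $\xi=\omega^{1/4}r\omega^{1/4}$ we have
\begin{equation}
\langle\xi,G\xi\rangle=\Tr\{\omega rr^\dag\},\qquad\langle\xi,G^{-1}\xi\rangle=\Tr\{\omega r^\dag r\}. \label{eq:G}
\end{equation}
The Schwarz inequality $\cF^\dag(a)^\dag\cF^\dag(a)\leq\cF^\dag(a^\dag a)$ therefore gives
\begin{equation}
TGT^*\leq G',\qquad TG^{-1}T^*\leq G'^{-1}, \label{eq:schwarz}
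\end{equation}
so $T$ is a contraction by Lemma~\ref{lem:mean}. We will measure errors with the quadratic form
\begin{align}
Q_{\cF}(\xi,\zeta)&\equiv\Vert\xi\Vert^2+\Vert\zeta\Vert^2-2\re\langle\zeta,T\xi\rangle\notag\\
&=\Vert\xi-T^*\zeta\Vert^2+\Vert\zeta\Vert^2-\Vert T^*\zeta\Vert^2
=\Vert\zeta-T\xi\Vert^2+\Vert\xi\Vert^2-\Vert T\xi\Vert^2. \label{eq:Q}
\end{align}
It is positive semi-definite, so $\sqrt{Q_\cF}$ is a seminorm. This seminorm is at most $\Vert\xi\Vert+\Vert\zeta\Vert$.

Let $\cS_n$ be the channel from $A_1\cdots A_n$ to $A$ that keeps one system chosen uniformly at random. Its adjoint is $a\mapsto\bar a\equiv\frac1n\sum_ia_{A_i}$. A channel is \emph{$n$-extendible} if it equals $\cS_n\circ\cG$ for some channel $\cG$. A measure-and-prepare channel is $n$-extendible for every $n$.

\begin{lemma}\label{lem:round}
If $\cF$ is $n$-extendible, then there is a measure-and-prepare channel $\cM$ with $\cM(\omega)=\omega'$ such that, for all $\xi$ and $\zeta$,
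\begin{equation}
\big|\langle\zeta,(\widehat\cF-\widehat\cM)\xi\rangle\big|\leq\frac1{2\sqrt n}\Big[Q_{\cM}(\xi,\zeta)+\langle\xi,(J-1)\xi\rangle+\langle\zeta,(J'-1)\zeta\rangle\Big]. \label{eq:round}
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $\phi$, write $\langle r\rangle_\phi\equiv\langle\phi|r|\phi\rangle$ and $\Var_\phi(r)\equiv\frac12\langle r^\dag r+rr^\dag\rangle_\phi-|\langle r\rangle_\phi|^2$. Put $b(r,a)\equiv\Tr\{a^\dag\cF(\omega^{1/2}r\omega^{1/2})\}$. We claim that there is a probability measure $\nu$ on pairs $(\phi,\alpha)$ of unit vectors such that
\begin{equation}
b(r,a)\leq\int\Big[\langle r\rangle_\phi\langle a\rangle_\alpha+\frac{\Var_\phi(r)+\Var_\alpha(a)}{2\sqrt n}\Big]d\nu
\qquad\text{for all Hermitian }r,a. \label{eq:nu}
\end{equation}
By weak compactness, it suffices to treat finitely many pairs $(r_j,a_j)$. By the minimax theorem, it then suffices to satisfy any given weighted sum of the corresponding inequalities. The weights can be absorbed into $r_j$ and $a_j$, so we consider the plain sum.

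Write $\cF=\cS_n\circ\cG$ and apply $\cG$ to the second half of $\sum_k|k\rangle\otimes\omega^{1/2}|k\rangle$. In the resulting state, the operator $X\equiv\sum_jr_j^{\mathsf T}\otimes\bar a_j$ has expectation $\sum_jb(r_j,a_j)$. This sum is thus at most the largest eigenvalue $h$ of $X$. Let $\psi$ be a corresponding eigenvector. Among all products of unit vectors, let
\[
x=\chi\otimes\alpha_1\otimes\cdots\otimes\alpha_n
\]
maximize $|\langle x,\psi\rangle|$, with the phase chosen so that $\lambda\equiv\langle x,\psi\rangle>0$.

For $u\perp\chi$ and $v_i\perp\alpha_i$, let $x[u]$, $x[v_i]$, $x[u,v_i]$, and $x[v_i,v_k]$ denote $x$ with the indicated factors replaced. First-order optimality gives $\langle x[u],\psi\rangle=\langle x[v_i],\psi\rangle=0$. For real $s$ and $|\theta|=1$, maximality also gives
\[
\re\Big\langle(\chi+s\theta u)\otimes\bigotimes_i(\alpha_i+s\bar\theta v_i),\psi\Big\rangle
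\leq\lambda\sqrt{1+s^2\Vert u\Vert^2}\prod_i\sqrt{1+s^2\Vert v_i\Vert^2}.
\]
Compare the coefficients of $s^2$ and average over $\theta\in\{1,\mathrm i\}$. The terms $\langle x[v_i,v_k],\psi\rangle$ carry a factor $\theta^2$ and cancel. After replacing $u$ by $n^{1/4}u$ and $v_i$ by $n^{-1/4}v_i$, we are left with
\begin{equation}
\frac1n\sum_i\re\langle x[u,v_i],\psi\rangle\leq\frac\lambda{2\sqrt n}\Big[\Vert u\Vert^2+\frac1n\sum_i\Vert v_i\Vert^2\Big]. \label{eq:second}
\end{equation}
Now decompose $r_j^{\mathsf T}\chi=\langle r_j^{\mathsf T}\rangle_\chi\chi+u_j$ and $a_j\alpha_i=\langle a_j\rangle_{\alpha_i}\alpha_i+v_{ij}$. The squared norms of $u_j$ and $v_{ij}$ are the corresponding variances, and
\[
h\lambda=\langle Xx,\psi\rangle=\frac1n\sum_{i,j}\Big[\lambda\langle r_j^{\mathsf T}\rangle_\chi\langle a_j\rangle_{\alpha_i}+\langle x[u_j,v_{ij}],\psi\rangle\Big].
\]
Apply \eqref{eq:second} for each $j$. This proves the summed inequality for the uniform measure on the pairs $(\phi,\alpha_i)$, where $\phi$ is the complex conjugate of $\chi$. The claim \eqref{eq:nu} follows.

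Taking $a=sI$ in \eqref{eq:nu} and letting $s\to\pm\infty$ shows that $\int|\phi\rangle\langle\phi|\,d\nu=\omega$. Taking $r=sI$ shows in the same way that $\int|\alpha\rangle\langle\alpha|\,d\nu=\omega'$. Hence
\[
\cM(\cdot)\equiv\int\langle\omega^{-1/2}(\cdot)\omega^{-1/2}\rangle_\phi\,|\alpha\rangle\langle\alpha|\,d\nu
\]
is a measure-and-prepare channel with $\cM(\omega)=\omega'$.

Let $\xi=\omega^{1/4}r\omega^{1/4}$ and $\zeta=\omega'^{1/4}a\,\omega'^{1/4}$ with $r$ and $a$ arbitrary. Then $\langle\zeta,\widehat\cF\xi\rangle=b(r,a)$ and $\langle\zeta,\widehat\cM\xi\rangle=\int\langle r\rangle_\phi\overline{\langle a\rangle_\alpha}\,d\nu$. Write $r=r_1+\mathrm ir_2$ and $a=a_1+\mathrm ia_2$ with Hermitian parts, and add \eqref{eq:nu} for $(r_1,a_1)$ and $(r_2,a_2)$. The result is
\[
\re\langle\zeta,(\widehat\cF-\widehat\cM)\xi\rangle\leq\frac1{2\sqrt n}\int[\Var_\phi(r)+\Var_\alpha(a)]\,d\nu.
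\]
The right-hand side does not change when $r$ is multiplied by a phase, so it also bounds the modulus. By \eqref{eq:G}, the integral equals
\[
\langle\xi,J\xi\rangle+\langle\zeta,J'\zeta\rangle-\int\big(|\langle r\rangle_\phi|^2+|\langle a\rangle_\alpha|^2\big)d\nu
\leq\langle\xi,J\xi\rangle+\langle\zeta,J'\zeta\rangle-2\re\langle\zeta,\widehat\cM\xi\rangle.
\]
This is \eqref{eq:round}.
\end{proof}

The norms of $J$ and $J'$ can be arbitrarily large. The next lemma shows that an extendible channel suppresses the vectors on which they are large.

\begin{lemma}\label{lem:freq}
Let $\cF$ be $n$-extendible with $n\geq16$, and let $T=\widehat\cF$. Put $\Gamma\equiv\frac18(\min\{J,\sqrt n\}-1)$, and define $\Gamma'$ in the same way from $J'$. Then
\begin{equation}
T(1+\Gamma)T^*\leq1,\qquad T^*(1+\Gamma')T\leq1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta\equiv1-1/n$. Operators on different systems commute, so $\bar a^\dag\bar a=\bar a\bar a^\dag+\frac1n\cS_n^\dag(a^\dag a-aa^\dag)$. The Schwarz inequalities for $\cG^\dag$ and $\cS_n^\dag$ then give
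\[
\cF^\dag(a)^\dag\cF^\dag(a)\leq\cG^\dag(\bar a^\dag\bar a)\leq\cF^\dag\big(\tfrac1na^\dag a+\beta aa^\dag\big).
\]
By \eqref{eq:G}, it follows that
\begin{equation}
TG^{-1}T^*\leq Y\equiv\tfrac1nG'^{-1}+\beta G'. \label{eq:Y}
\end{equation}
Let $f(x)\equiv\sqrt{1/n+\beta x^2}$. Lemma~\ref{lem:mean}, applied to \eqref{eq:Y} and $TGT^*\leq G'$, yields $TT^*\leq f(G')$.

For positive definite $X$ and $X'$, the inequalities $TXT^*\leq X'$ and $T^*X'^{-1}T\leq X^{-1}$ are equivalent. So \eqref{eq:Y} gives $T^*Y^{-1}T\leq G$, and \eqref{eq:schwarz} gives $T^*YT\leq\frac1nG^{-1}+\beta G$. Lemma~\ref{lem:mean} now yields $T^*T\leq f(G)$.

Exchanging $a$ and $a^\dag$ gives the same two bounds with $G$ and $G'$ inverted. Use the equivalence once more and average. We obtain $T\vartheta(G)T^*\leq1$ and $T^*\vartheta(G')T\leq1$, where $\vartheta(x)\equiv\frac12[1/f(x)+1/f(1/x)]$.

It remains to bound $\vartheta$. With $s\equiv(x-1/x)/2$, we have $f(x)^2f(1/x)^2=1+4\beta s^2/n$. Minkowski's inequality gives $f(x)+f(1/x)\geq2\sqrt{1+\beta s^2}$. Therefore, for $n\geq16$,
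\[
\vartheta(x)^2-1\geq\frac{\beta(1-4/n)s^2}{1+4\beta s^2/n}\geq\frac18\min\{s^2,n\}.
\]
The lemma follows because $\sqrt{1+y/8}-1\geq\frac18(\sqrt{1+y}-1)$ for $y\geq0$, and $\sqrt{1+s^2}=(x+1/x)/2$.
\end{proof}

Together, the two lemmas give a de Finetti theorem with a relative error.

\begin{proposition}\label{prop:df}
There is a universal $n_*$ with the following property. If $\cF$ is $n$-extendible with $n\geq n_*$, then there is a measure-and-prepare channel $\cM$ with $\cM(\omega)=\omega'$ such that, for all $\xi$ and $\zeta$,
\begin{equation}
\big|\langle\zeta,(\widehat\cF-\widehat\cM)\xi\rangle\big|\leq Cn^{-1/6}\,Q_{\cF}(\xi,\zeta). \label{eq:df}
\end{equation}
The same bound holds when $\xi$ and $\zeta$ also act on a reference system $R$.
\end{proposition}

\begin{proof}
Take $\cM$ from Lemma~\ref{lem:round}. Put $Z\equiv\widehat\cF-\widehat\cM$, $N\equiv n^{1/3}$, and $Q\equiv Q_\cF(\xi,\zeta)+Q_\cM(\xi,\zeta)$. Both channels are $n$-extendible. For either of them, with operator $T$ and quadratic form $Q_T$, Lemma~\ref{lem:freq} and \eqref{eq:Q} give, for all arguments,
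\begin{equation}
Q_T(\xi,\zeta)\geq\Vert\xi-T^*\zeta\Vert^2+\langle T^*\zeta,\Gamma T^*\zeta\rangle,\qquad
Q_T(\xi,\zeta)\geq\Vert\zeta-T\xi\Vert^2+\langle T\xi,\Gamma'T\xi\rangle. \label{eq:QGamma}
\end{equation}
Let $\Pi$ and $\Pi'$ be the spectral projections of $J$ and $J'$ onto $(N,\infty)$. Write $\xi=\xi_0+\xi_1$ and $\zeta=\zeta_0+\zeta_1$, with $\xi_1\equiv\Pi\xi$ and $\zeta_1\equiv\Pi'\zeta$. On the range of $\Pi$ we have $\Gamma\geq(N-1)/8$. On its complement we have $8\Gamma=J-1\leq N$. The first inequality in \eqref{eq:QGamma} thus implies
\begin{equation}
\Vert\Pi T^*\zeta\Vert^2\leq CQ/N,\qquad\Vert\xi_1\Vert^2\leq CQ,\qquad\langle\xi_0,(J-1)\xi_0\rangle\leq CNQ.
\end{equation}
The second implies in the same way that $\Vert\zeta_1\Vert^2\leq CQ$ and $\langle\zeta_0,(J'-1)\zeta_0\rangle\leq CNQ$.

Since $\sqrt{Q_T}$ is a seminorm, both $Q_T(\xi_0,\zeta)$ and $Q_T(\xi_0,\zeta_0)$ are at most $CQ$. Applying \eqref{eq:QGamma} to $(\xi_0,\zeta)$ then gives $\Vert\Pi'T\xi_0\Vert^2\leq CQ/N$. Using Lemma~\ref{lem:round} for the pair $(\xi_0,\zeta_0)$, we find
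\begin{align*}
|\langle\zeta,Z\xi\rangle|&\leq|\langle\zeta_0,Z\xi_0\rangle|+\Vert\Pi Z^*\zeta\Vert\,\Vert\xi_1\Vert+\Vert\zeta_1\Vert\,\Vert\Pi'Z\xi_0\Vert\\
&\leq C\big(Nn^{-1/2}+N^{-1/2}\big)Q\leq Cn^{-1/6}Q.
\end{align*}
Finally, $Q\leq2Q_\cF(\xi,\zeta)+2|\langle\zeta,Z\xi\rangle|$. For large $n$ the last term can be absorbed on the left, which proves \eqref{eq:df}.

To include $R$, expand $\xi=\sum_je_j\otimes\xi_j$ and $\zeta=\sum_je_j\otimes\zeta_j$ in an orthonormal basis $\{e_j\}$ of operators on $R$, and sum \eqref{eq:df} over $j$.
\end{proof}

\section{A measure-and-prepare remainder term for the partial trace}

An \emph{instrument} is a finite family $\{\cI_y\}$ of completely positive maps whose sum is a channel.

\begin{theorem}\label{thm:main}
Let $\sigma_{AB}$ be a density operator and let $L\geq2$. There are an instrument $\{\cI_y\}$ from $B$ to $AB$, with outputs supported on $\supp(\sigma_{AB})$, and states $\tau_A^y$, all depending only on $\sigma_{AB}$ and $L$, such that the channels
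\begin{equation}
\cR\equiv\sum_y\cI_y,\qquad\cE(\cdot)\equiv\sum_y\Tr\{\cI_y(\cdot)\}\,\tau_A^y \label{eq:RE}
\end{equation}
have the following property. For every system $R$ and every density operator $\rho_{RAB}$ with $\supp(\rho_{AB})\subseteq\supp(\sigma_{AB})$,
\begin{align}
d^2\big(\rho_{RAB},\cR(\rho_{RB})\big)&\leq CL\,\Delta_B, \label{eq:gentle}\\
d^2\big(\rho_{RA},\cE(\rho_{RB})\big)&\leq C\Big(L\,\Delta_B+\frac{\Delta_A}{\log L}\Big), \label{eq:simulate}
\end{align}
where $\Delta_X\equiv D(\rho_{RAB}\Vert I_R\otimes\sigma_{AB})-D(\rho_{RX}\Vert I_R\otimes\sigma_X)$ is the loss when only $X\in\{A,B\}$ is kept.
\end{theorem}

\begin{proof}
Let $S\equiv\supp(\sigma_{AB})$, and abbreviate $\sigma\equiv\sigma_{AB}$ and $\rho\equiv\rho_{RAB}$. Restrict $A$ and $B$ to the supports of $\sigma_A$ and $\sigma_B$; the instrument can be extended arbitrarily outside the latter. Let $\cN_X$ be the partial trace from $S$ to $X$. The construction will not depend on $\rho$, so by continuity we may assume that $\rho$ is positive definite on $RS$. Put
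\begin{equation}
\ell\equiv\max\{1,\tfrac1{37}\log L\},\qquad n\equiv\lceil n_0e^{18\ell}\rceil,
\end{equation}
where $n_0\geq n_*$ is a universal constant to be fixed in Step 4.

\medskip\noindent\emph{Step 1: Many copies of the discarded system.}
Starting from $S$, set $A$ aside and apply $\cR^P_{\sigma,\cN_B}$ to $B$, which produces a new system $S$. After $n$ rounds we hold $SA_1\cdots A_n$. The marginal channel onto $S$ is $\cP^n$, where $\cP\equiv\cR^P_{\sigma,\cN_B}\circ\cN_B$. Call the marginal channel onto $A_1\cdots A_n$ by the name $\cG$. With $T_X\equiv\widehat{\cN_X}$, we have
\begin{equation}
\widehat{\cS_n\circ\cG}=T_AP_n,\qquad P_n\equiv\frac1n\sum_{k=0}^{n-1}(T_B^*T_B)^k.
\end{equation}
Apply Proposition~\ref{prop:df} to $\cS_n$, with the state $\cG(\sigma)$ and with the input space restricted to its support. Let $\cM$ be the resulting measure-and-prepare channel. Following the $n$ rounds by $\cM$ defines a channel $\Lambda_0$ from $S$ to $SA'$, where $A'$ is a copy of $A$. Its marginals are $\cP^n$ and $\cC\equiv\cM\circ\cG$, and $\cC(\sigma)=\sigma_A$.

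Let $\xi$ act on $RS$ and $\zeta$ on $RA$. Put $\gamma(\xi)\equiv\Vert\xi\Vert^2-\Vert T_B\xi\Vert^2$ and $Q_A\equiv Q_{\cN_A}(\xi,\zeta)$. We have $0\leq1-P_n\leq1$ and $1-P_n\leq n(1-T_B^*T_B)$. Together with \eqref{eq:Q}, this gives
\begin{align}
|\langle\zeta,T_A(1-P_n)\xi\rangle|&\leq\langle\xi,(1-P_n)\xi\rangle+\Vert T_A^*\zeta-\xi\Vert\,\Vert(1-P_n)\xi\Vert\notag\\
&\leq n\gamma(\xi)+\sqrt{n\gamma(\xi)Q_A}\leq2n^{7/6}\gamma(\xi)+n^{-1/6}Q_A. \label{eq:drift}
\end{align}
Since $\widehat\cG$ is a contraction, $Q_{\cS_n}(\widehat\cG\xi,\zeta)\leq Q_A+2|\langle\zeta,T_A(1-P_n)\xi\rangle|$. Combining \eqref{eq:df} with \eqref{eq:drift}, we obtain
\begin{equation}
\big|\langle\zeta,(T_A-\widehat\cC)\xi\rangle\big|\leq C\big[n^{7/6}\gamma(\xi)+n^{-1/6}Q_{\cN_A}(\xi,\zeta)\big]. \label{eq:linear}
\end{equation}

\medskip\noindent\emph{Step 2: The entropy losses control the quadratic forms.}
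Let $\cF$ be any channel from $S$ to $X\in\{A,B\}$ with $\cF(\sigma)=\sigma_X$, and let $V$ be an isometric extension of it. Define the entire function
\begin{equation}
\Psi_\cF(z)\equiv\rho_{RX}^{z}\,\sigma_X^{-z}\,V\sigma^{z}\rho^{1/2-z},
\end{equation}
which is bounded on vertical strips. Here $\rho_{RX}$ is always the true marginal, whatever $\cF$ is. For real $t,t'$ and Hermitian $W$ on $RX$, cyclicity of the trace gives
\begin{equation}
\big\langle\Psi_\cF(\tfrac14+\mathrm it'),W\Psi_\cF(\tfrac14+\mathrm it)\big\rangle=\langle\zeta^X_W,\widehat\cF\xi\rangle, \label{eq:pair}
\end{equation}
where, suppressing the dependence on $t$ and $t'$,
\begin{equation}
\xi\equiv\sigma^{\mathrm it}\rho^{1/2-\mathrm it+\mathrm it'}\sigma^{-\mathrm it'},\qquad
\zeta_W^X\equiv\sigma_X^{\mathrm it}\rho_{RX}^{1/4-\mathrm it}\,W\rho_{RX}^{1/4+\mathrm it'}\sigma_X^{-\mathrm it'}.
\end{equation}
Note that $\Vert\xi\Vert=\Vert\zeta_I^X\Vert=1$.

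Now take $\cF=\cN_X$ and write $\Psi_X$ for $\Psi_{\cN_X}$. A direct computation shows that $\Vert\Psi_X(z)\Vert=1$ on the lines $\re z=0$ and $\re z=1/2$. Hence $\Vert\Psi_X(z)\Vert\leq1$ between them. On this strip,
\[
u_X(z)\equiv1-\re\langle\Psi_X(0),\Psi_X(z)\rangle
\]
is bounded, harmonic, and non-negative, and $\Vert\Psi_X(z)-\Psi_X(0)\Vert^2\leq2u_X(z)$. Differentiating at zero gives $u_X(x)=\Delta_Xx+O(x^2)$ for real $x$.

The map $w=\tan\pi z$ takes the strip onto the right half-plane. Let $U(w)\equiv u_X(z)$. The Poisson formula reads
\[
U(w)=\frac1\pi\int\frac{\re w}{|w-\mathrm iy|^2}\,U(\mathrm iy)\,dy.
\]
Divide by $w$ and let $w\downarrow0$ along the real axis. Monotone convergence gives $\int y^{-2}U(\mathrm iy)\,dy=\Delta_X$. We use this identity twice. First, we keep only $|y|<1$ and substitute $y=\tanh\pi t$. Second, we insert $|w-\mathrm iy|^2\geq y^2(\re w)^2/|w|^2$ in the Poisson formula at $z=\frac14+\mathrm it$, where $|w|=1$ and $\re w=1/\cosh2\pi t$. The results are
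\begin{equation}
\int\frac{\pi\,u_X(\mathrm it)}{\sinh^2\pi t}\,dt\leq\Delta_X,\qquad
u_X(\tfrac14+\mathrm it)\leq\frac{\Delta_X}\pi\cosh2\pi t. \label{eq:poisson}
\end{equation}
For $z$ and $z'$ in the strip,
\begin{align*}
1-\re\langle\Psi_X(z'),\Psi_X(z)\rangle&=u_X(z)+u_X(z')-\re\langle\Psi_X(z')-\Psi_X(0),\Psi_X(z)-\Psi_X(0)\rangle\\
&\leq2u_X(z)+2u_X(z').
\end{align*}
With \eqref{eq:pair} and \eqref{eq:poisson}, this shows that
\begin{equation}
Q_{\cN_X}(\xi,\zeta_I^X)\leq C\Delta_X(\cosh2\pi t+\cosh2\pi t'). \label{eq:Qentropy}
\end{equation}
By \eqref{eq:Q}, the bound for $X=B$ also applies to $\gamma(\xi)$.

\medskip\noindent\emph{Step 3: Averaging over rotations.}
Let $p$ be the probability density on $\mathbb R$ proportional to $\sin^2(2\ell t)/\sinh^2(2\pi t)$. The interval $|t|\leq1/(2\ell)$ shows that the normalizing integral is at least $\ell/C$. The function $p$ is analytic on $|\operatorname{Im}t|<1/2$ and decays exponentially as $|\re t|\to\infty$. For real $t$,
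\begin{equation}
p(t)\leq\frac C{\ell\sinh^2\pi t},\qquad p(t)\leq\frac{C\ell}{\cosh^2\pi t},\qquad|p(t-\mathrm i/4)|\leq\frac{Ce^{\ell}}{\cosh^22\pi t}. \label{eq:kernel}
\end{equation}
For $\cF$ as in Step 2, define the rotated channel $\cF_t(\cdot)\equiv\sigma_X^{-\mathrm it}\cF(\sigma^{\mathrm it}(\cdot)\sigma^{-\mathrm it})\sigma_X^{\mathrm it}$. Define also
\begin{equation}
\Phi_\cF\equiv\int p(t)\,\Psi_\cF(\mathrm it)\,dt=\int p(t-\mathrm i/4)\,\Psi_\cF(\tfrac14+\mathrm it)\,dt, \label{eq:shift}
\end{equation}
where the equality is Cauchy's theorem.

We regard these operators as vectors in the tensor product of $RX$ with an auxiliary space. For such a vector $\Phi$, let $[\Phi]$ denote its marginal on $RX$. Then
\[
[\Psi_\cF(\mathrm it)]=\rho_{RX}^{\mathrm it}\,\cF_t(\rho)\,\rho_{RX}^{-\mathrm it},
\]
and this state has the same fidelity with $\rho_{RX}$ as $\cF_t(\rho)$ does. Lemma~\ref{lem:fid} now has two consequences. Since $\Psi_B(0)$ purifies $\rho_{RB}$,
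\begin{equation}
d^2\big(\rho_{RB},(\cN_B)_t(\rho)\big)\leq2u_B(\mathrm it). \label{eq:rotB}
\end{equation}
Since $\Phi\mapsto\sqrt F(\rho_{RA},[\Phi])$ is a seminorm and $\sqrt F$ is concave, the channel $\overline\cC\equiv\int p(t)\,\cC_t\,dt$ satisfies
\begin{equation}
\sqrt F\big(\rho_{RA},\overline\cC(\rho)\big)\geq\int p(t)\sqrt F\big(\rho_{RA},\cC_t(\rho)\big)\,dt\geq\sqrt F\big(\rho_{RA},[\Phi_\cC]\big). \label{eq:seminorm}
\end{equation}

\medskip\noindent\emph{Step 4: The fidelity on $RA$.}
We bound the last quantity using the variational formula in Lemma~\ref{lem:fid}. Let $W_0$ be positive definite on $RA$, and put
\[
W\equiv\min\{W_0,3\},\qquad q\equiv\Tr\{\rho_{RA}(W-I)^2\}.
\]
Checking the two cases of the minimum shows that $W+W_0^{-1}\geq2I+\frac14(W-I)^2$. Hence
\begin{equation}
\Tr\{\rho_{RA}(W+W_0^{-1})\}\geq2+q/4. \label{eq:a}
\end{equation}

Next we compare $\Phi_\cC$ with $\Phi_A\equiv\Phi_{\cN_A}$. By the Cauchy--Schwarz inequality, $\Vert\zeta_W^A-\zeta_I^A\Vert^2\leq q$. Therefore $Q_{\cN_A}(\xi,\zeta_W^A)\leq2Q_{\cN_A}(\xi,\zeta_I^A)+2q$. Use \eqref{eq:shift} and \eqref{eq:pair}, and then \eqref{eq:linear}, \eqref{eq:Qentropy}, and the third bound in \eqref{eq:kernel}. This gives
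\begin{align*}
\big|\langle\Phi_\cC,W\Phi_\cC\rangle-\langle\Phi_A,W\Phi_A\rangle\big|
&\leq\iint|p(t-\mathrm i/4)|\,|p(t'-\mathrm i/4)|\,\big|\langle\zeta_W^A,(T_A-\widehat\cC)\xi\rangle\big|\,dt\,dt'\\
&\leq C_1e^{2\ell}\big[n^{7/6}\Delta_B+n^{-1/6}(\Delta_A+q)\big],
\end{align*}
with a universal $C_1$ that does not depend on $n_0$. Fix $n_0\equiv\max\{n_*,(8C_1)^6\}$. Then $C_1e^{2\ell}n^{-1/6}\leq e^{-\ell}/8$, and so
\begin{equation}
\langle\Phi_\cC,W_0\Phi_\cC\rangle\geq\langle\Phi_\cC,W\Phi_\cC\rangle\geq\langle\Phi_A,W\Phi_A\rangle-\frac q8-\frac{\Delta_A}\ell-Ce^{23\ell}\Delta_B. \label{eq:b}
\end{equation}

Finally we compare $\Phi_A$ with $\Psi_0\equiv\Psi_A(0)$, which purifies $\rho_{RA}$. By \eqref{eq:poisson} and the first bound in \eqref{eq:kernel},
\[
\eta\equiv1-\re\langle\Psi_0,\Phi_A\rangle=\int p(t)\,u_A(\mathrm it)\,dt\leq C\Delta_A/\ell.
\]
Also $\Vert\Phi_A\Vert\leq1$, so $\Vert\Phi_A-\Psi_0\Vert^2\leq2\eta$. Since $W\geq0$,
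\begin{align}
\langle\Phi_A,W\Phi_A\rangle&\geq\langle\Psi_0,W\Psi_0\rangle+2\re\langle\Phi_A-\Psi_0,W\Psi_0\rangle\notag\\
&\geq\Tr\{\rho_{RA}W\}-2\eta-2\sqrt{2\eta q}\geq\Tr\{\rho_{RA}W\}-18\eta-\frac q8. \label{eq:c}
\end{align}
When \eqref{eq:a}, \eqref{eq:b}, and \eqref{eq:c} are added, the terms in $q$ cancel:
\[
\Tr\{[\Phi_\cC]W_0\}+\Tr\{\rho_{RA}W_0^{-1}\}\geq2-C\big(e^{23\ell}\Delta_B+\Delta_A/\ell\big).
\]
Take the infimum over $W_0$ and use \eqref{eq:seminorm}. We conclude that
\begin{equation}
d^2\big(\rho_{RA},\overline\cC(\rho)\big)\leq C\big(e^{23\ell}\Delta_B+\Delta_A/\ell\big). \label{eq:Cbar}
\end{equation}

\medskip\noindent\emph{Step 5: The instrument.}
Let $\Lambda_t$ be $\Lambda_0$ with its input conjugated by $\sigma^{\mathrm it}$ and its output by $\sigma^{-\mathrm it}\otimes\sigma_{A'}^{-\mathrm it}$. Put $\overline\Lambda\equiv\int p(t)\Lambda_t\,dt$. The marginal of $\overline\Lambda$ on $A'$ is $\overline\cC$. Its marginal on $S$ is
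\[
\overline\cP\equiv\int p(t)\,\cP_t^n\,dt,\qquad\cP_t\equiv\cR^t_{\sigma,\cN_B}\circ(\cN_B)_t,
\]
where $\cR^t_{\sigma,\cN_B}$ is the rotated Petz map of Lemma~\ref{lem:universal}. The triangle inequality, monotonicity of $d$, and \eqref{eq:rotB} give
\[
d(\rho,\cP_t^n(\rho))\leq n\,d(\rho,\cP_t(\rho))\leq n\Big[d\big(\rho,\cR^t_{\sigma,\cN_B}(\rho_{RB})\big)+\sqrt{2u_B(\mathrm it)}\Big].
\]
Square and integrate against $p$. Convexity of $d^2$, \eqref{eq:kernel}, \eqref{eq:poisson}, and Lemma~\ref{lem:universal} yield
\begin{equation}
d^2\big(\rho,\overline\cP(\rho)\big)\leq Cn^2\ell\,\Delta_B\leq Ce^{37\ell}\Delta_B. \label{eq:Pbar}
\end{equation}

To obtain a map that acts on $B$ alone, put $\Lambda\equiv\overline\Lambda\circ\cR^u_{\sigma,\cN_B}$, with the universal recovery map of Lemma~\ref{lem:universal}. Then $d^2(\Lambda(\rho_{RB}),\overline\Lambda(\rho))\leq\Delta_B$. Since $\cM$ is measure-and-prepare, the Choi operator of each $\Lambda_t\circ\cR^u_{\sigma,\cN_B}$ is separable between $A'$ and the remaining systems. Separable operators form a closed convex cone, so the same is true of $\Lambda$. Therefore $\Lambda=\sum_y\cI_y(\cdot)\otimes\tau^y_{A'}$ for some instrument $\{\cI_y\}$ and states $\tau^y$.

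The two marginals of $\Lambda$ are the channels in \eqref{eq:RE}. Since $e^{37\ell}\leq CL$ and $1/\ell\leq37/\log L$, the bounds \eqref{eq:gentle} and \eqref{eq:simulate} follow from \eqref{eq:Pbar} and \eqref{eq:Cbar} by the triangle inequality.
\end{proof}

\begin{remark}
Taking $R$ trivial and $\rho=\sigma$ shows that $\cR(\sigma_B)=\sigma_{AB}$ and $\cE(\sigma_B)=\sigma_A$ exactly.
\end{remark}

\section{A measure-and-prepare remainder term for general channels}

\begin{corollary}\label{cor:channel}
Let $\sigma_S$ be a positive definite density operator, $\cN$ a channel from $S$ to $B$, and $\cN^c$ a complementary channel from $S$ to $A$. For every $L\geq2$, there are an instrument $\{\cI_y\}$ from $B$ to $S$ and states $\tau_A^y$ such that the channels in \eqref{eq:RE} satisfy
\begin{align}
d^2\big(\rho_{RS},\cR(\cN(\rho_{RS}))\big)&\leq CL\,\Delta_\cN,\\
d^2\big(\cN^c(\rho_{RS}),\cE(\cN(\rho_{RS}))\big)&\leq C\Big(L\,\Delta_\cN+\frac{\Delta_{\cN^c}}{\log L}\Big)
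\end{align}
for every $R$ and every density operator $\rho_{RS}$. The losses are those of \eqref{eq:loss}.
\end{corollary}

\begin{proof}
Let $V$ be an isometry from $S$ to $AB$ whose marginal channels are $\cN^c$ and $\cN$. Apply Theorem~\ref{thm:main} to $V\sigma_SV^\dag$, and use $V$ to identify its support with $S$. Isometries preserve both the relative entropy and the Bures distance.
\end{proof}

\begin{corollary}\label{cor:broadcast}
Let $\sigma_S$ be a positive definite density operator, and let $\cN_1$ and $\cN_2$ be the two marginals of a channel from $S$ to $B_1B_2$. There is a measure-and-prepare channel $\cM$ on $S$ such that, for every $R$ and every density operator $\rho_{RS}$,
\begin{equation}
\Delta_{\cN_1}+\Delta_{\cN_2}\geq\frac1C\,d^2\big(\rho_{RS},\cM(\rho_{RS})\big). \label{eq:broadcast}
\end{equation}
If $\rho_S=\sigma_S$, the left-hand side equals $2I(R;S)-I(R;B_1)-I(R;B_2)$.
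\end{corollary}

\begin{proof}
Choose a complement $\cN_1^c$ whose output contains $B_2$. Then $\Delta_{\cN_1^c}\leq\Delta_{\cN_2}$ by \eqref{eq:mono}. Take $\cE$ from Corollary~\ref{cor:channel} for $\cN_1$ and $L=2$, and put $\cM\equiv\cR^u_{\sigma,\cN_1^c}\circ\cE\circ\cN_1$. This is a measure-and-prepare channel. By Lemma~\ref{lem:universal},
\[
d\big(\rho_{RS},\cM(\rho_{RS})\big)\leq\sqrt{\Delta_{\cN_1^c}}+d\big(\cN_1^c(\rho_{RS}),\cE(\cN_1(\rho_{RS}))\big)\leq C\sqrt{\Delta_{\cN_1}+\Delta_{\cN_2}}.\qedhere
\]
\end{proof}

\section{The optimal remainder term for strong subadditivity}

We now return to the stability of \eqref{eq:hjpw}. For $0<\varepsilon\leq K$, define
\begin{equation}
g(\varepsilon,K)\equiv\min\left\{1,\frac K{\log(eK/\varepsilon)}\right\}.
\end{equation}

\begin{theorem}\label{thm:ssa}
Let $0<\varepsilon\leq K$, and consider density operators $\rho_{RAB}$ with
\begin{equation}
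I(R;A|B)_\rho\leq\varepsilon,\qquad I(R;B|A)_\rho\leq K. \label{eq:hyp}
\end{equation}
\begin{enumerate}
\item \textbf{Stability.} For every such state, there are an instrument $\{\cI_y\}$ from $B$ to $AB$ and states $\tau_A^y$, depending only on $\rho_{AB}$ and $K/\varepsilon$, such that the channels in \eqref{eq:RE} satisfy
\begin{equation}
d^2\big(\rho_{RAB},\cR(\rho_{RB})\big)\leq Cg(\varepsilon,K),\qquad d^2\big(\rho_{RA},\cE(\rho_{RB})\big)\leq Cg(\varepsilon,K).
\end{equation}
In particular, $d^2(\rho_{RA},\SEP)\leq Cg(\varepsilon,K)$.
\item \textbf{Optimality.} There is such a state with $d^2(\rho_{RA},\SEP)\geq g(\varepsilon,K)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, apply Theorem~\ref{thm:main} with $\sigma_{AB}=\rho_{AB}$ and $L=e\sqrt{K/\varepsilon}$. Then $\Delta_B=I(R;A|B)_\rho$ and $\Delta_A=I(R;B|A)_\rho$. Both $L\varepsilon$ and $K/\log L$ are at most $CK/\log(eK/\varepsilon)$, and $d^2$ never exceeds two. The state $\cE(\rho_{RB})$ is separable.

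For the second part, we use the antisymmetric states of \cite{CSW12}. Let $\pi_m$ be the maximally mixed state on the antisymmetric subspace of $(\mathbb C^M)^{\otimes m}$. Its marginal on $j$ particles is $\pi_j$, which has entropy $\log\binom Mj$. Give one particle of $\pi_{k+2}$ to $R$, one to $A$, and $k$ to $B$. As $M\to\infty$,
\begin{equation}
I(R;A|B)\to\log\frac{k+2}{k+1}<\frac1{k+1},\qquad I(R;B|A)\to\log\frac{k+2}2. \label{eq:anti}
\end{equation}
Choose $k\equiv\lceil K/\varepsilon\rceil$. For large $M$, the first quantity is then less than $\varepsilon/K$, and the second is less than $\log(eK/\varepsilon)$.

Add a new level $|0\rangle$ to each of the three systems. With $g\equiv g(\varepsilon,K)$, put
\[
\rho_{RAB}\equiv g\,\pi_{k+2}+(1-g)|000\rangle\langle000|.
\]
The two terms have orthogonal supports on every subsystem, so both conditional mutual informations are multiplied by $g$. Since $g\leq K/\log(eK/\varepsilon)\leq K$, the state satisfies \eqref{eq:hyp}.

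Let $\tau_{RA}$ be separable and put $s\equiv\langle00|\tau_{RA}|00\rangle$. A product of unit vectors in $\mathbb C^M\otimes\mathbb C^M$ has weight at most $1/2$ on the antisymmetric subspace. Hence $\tau_{RA}$ has weight at most $(1-s)/2$ there. Monotonicity of the fidelity under measurement gives
\[
\sqrt F(\rho_{RA},\tau_{RA})\leq\sqrt{(1-g)s}+\sqrt{g(1-s)/2}\leq\sqrt{1-g/2}\leq1-g/4.
\]
Thus $d^2(\rho_{RA},\tau_{RA})\geq g/2$.
\end{proof}

\begin{corollary}\label{cor:definetti}
Let $n\geq2$, and let $\rho_{RA_1\cdots A_n}$ be invariant under permutations of the systems $A_i$. Then
\begin{equation}
d^2(\rho_{RA_1},\SEP)\leq C\,\frac{I(R;A_2\cdots A_n|A_1)_\rho}{\log n}.
\end{equation}
The denominator cannot be replaced by any function of $n$ that grows faster than $\log n$.
\end{corollary}

\begin{proof}
Take any $K>I(R;A_2\cdots A_n|A_1)$. By the chain rule, some $k\geq2$ satisfies $I(R;A_k|A_1\cdots A_{k-1})\leq K/(n-1)$. By symmetry and strong subadditivity,
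\[
I(R;A_1\cdots A_{k-1}|A_k)=I(R;A_2\cdots A_k|A_1)\leq K.
\]
Apply Theorem~\ref{thm:ssa} with $A=A_k$ and $B=A_1\cdots A_{k-1}$, and let $K$ decrease to its lower limit.

For the last statement, consider $\pi_{n+1}$. By \eqref{eq:anti}, the conditional mutual information tends to $\log((n+1)/2)$ as $M\to\infty$, while $d^2(\pi_2,\SEP)\geq1/2$.
\end{proof}

\begin{remark}
The recoverability bound \eqref{eq:blw} holds with either $-\log F$ or $d^2$, and both forms are studied in \cite{BLW15}. In \eqref{eq:simulate} and \eqref{eq:broadcast}, however, $d^2$ cannot be replaced by $-\log F$. Give one particle of $\pi_{2k+1}$ to $R$, and $k$ particles to each of $A$ and $B$. As $M\to\infty$, both conditional mutual informations tend to $\log\frac{2k+1}{k+1}<\log2$. On the other hand, the one-particle marginal of an antisymmetric unit vector of $k+1$ particles has norm at most $1/(k+1)$. The fidelity of $\rho_{RA}$ with any separable state is therefore at most $1/(k+1)$.
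\end{remark}

\appendix

\section{Auxiliary results from the literature}\label{app}

\begin{lemma}[Theorem 2.1 of \cite{JRSWW18}]\label{lem:universal}
Let $\sigma$ be positive semi-definite and $\cN$ a channel. Define
\[
\cR^t_{\sigma,\cN}(\cdot)\equiv\sigma^{-\mathrm it}\,\cR^P_{\sigma,\cN}\big(\cN(\sigma)^{\mathrm it}(\cdot)\cN(\sigma)^{-\mathrm it}\big)\,\sigma^{\mathrm it},\qquad\mu(t)\equiv\frac\pi{2\cosh^2\pi t}.
\]
Then every density operator $\rho$ with $\supp(\rho)\subseteq\supp(\sigma)$ satisfies
\[
D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))\geq-\int\mu(t)\log F\big(\rho,\cR^t_{\sigma,\cN}(\cN(\rho))\big)\,dt.
\]
\end{lemma}

Since $-\log F\geq d^2$, the loss also bounds the $\mu$-average of the squared Bures errors. By convexity, it bounds the squared Bures error of $\cR^u_{\sigma,\cN}\equiv\int\mu(t)\cR^t_{\sigma,\cN}\,dt$ as well. For the operator $I_R\otimes\sigma$ and the channel $\mathrm{id}_R\otimes\cN$, all of these maps act trivially on $R$. We extend them to channels arbitrarily outside the support of $\cN(\sigma)$.

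\begin{lemma}[Monotonicity and transformer inequality for the geometric mean \cite{KA80}]\label{lem:mean}
Let $X,Y$ be commuting positive definite operators on one Hilbert space, and let $X',Y'$ be commuting positive definite operators on another. If $TXT^*\leq X'$ and $TYT^*\leq Y'$, then $T\sqrt{XY}\,T^*\leq\sqrt{X'Y'}$.
\end{lemma}

\begin{lemma}[Properties of the fidelity; see \cite{A83} and {\cite[Chapter 3]{W18}}]\label{lem:fid}
The root fidelity $\sqrt F$ is jointly concave and does not decrease under channels. The Bures distance is a metric on density operators, and $\frac12\Vert\rho-\tau\Vert_1\leq d(\rho,\tau)$. For positive semi-definite $\rho$ and $\tau$,
\[
2\sqrt F(\rho,\tau)=\inf_{W>0}\big[\Tr\{\tau W\}+\Tr\{\rho W^{-1}\}\big].
\]
If a bipartite vector $\Phi$ is written as a matrix, so that its first marginal is $[\Phi]=\Phi\Phi^\dag$, then $\sqrt F(\rho,[\Phi])=\Vert\rho^{1/2}\Phi\Vert_1$. For two such vectors, $\sqrt F([\Phi],[\Phi'])\geq|\langle\Phi,\Phi'\rangle|$.
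\end{lemma}

\end{document}
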